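\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite,chngcntr}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{problem}{\bf Problem}

\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\snorm}[1]{\| #1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cst}{\mathcal{C}}
\newcommand{\fin}{\hfill $\diamond$}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Finite Sample Analysis of Stochastic System Identification\\ with Unknown Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
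\maketitle

\begin{abstract}
We study a stable linear system that is driven only by noise and is observed through an unknown sensor. The sensor may be nonlinear, noisy, discontinuous and many-to-one, and it may return a single bit per time step. The distribution of the process noise is also unknown. Under two rank conditions and a non-resonance condition, we show that a subspace algorithm recovers the system matrix and optimal estimators of the hidden state from one trajectory of $N$ outputs, up to a linear change of coordinates. If the noise has a density of bounded variation and $p$ moments, the error is $O(N^{-(1-\chi/p)/2})$, where $\chi<p$ bounds the ratio of the fastest to the slowest decay rate of the system. For Gaussian noise, the exponent can be made arbitrarily close to that of the $1/\sqrt N$ rate for linear sensors. We prove that for $p\ge2\chi$ the exponent cannot be improved in general, even if the sensor is known. The reason is that a nonlinear sensor can make heavy-tailed white noise act as colored noise. We also show that the non-resonance condition cannot be dropped.
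\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic system identification seeks the dynamics of a hidden state, and a rule for estimating that state, from passive measurements alone. In this paper the state evolves linearly, but the measurement mechanism is arbitrary:
\begin{equation}\label{eq:system}
\begin{aligned}
x_{t}&=Ax_{t-1}+w_{t}\\
y_{t}&=H(x_t,v_t).
\end{aligned}
\end{equation}
The matrix $A$, the map $H$ and the distributions of the noises $w_t,v_t$ are all unknown. The model covers uncalibrated, saturating and quantized instruments, as well as event detectors and spiking neurons.

The case of a linear sensor, $y_t=Cx_t+v_t$, is the subject of classical subspace identification~\cite{vanoverschee,deistler}. Tsiamis and Pappas~\cite{tsiamis} gave its first finite sample analysis. For Gaussian noise, they showed that the system matrices and the Kalman gain are learned at rate $1/\sqrt N$, up to logarithmic factors. Related results cover systems with inputs~\cite{oymak,bakshi}, the performance of the learned filter~\cite{tsiamis2}, and the recovery of the state up to similarity~\cite{sattar26}. The state cannot be recovered in prescribed coordinates from outputs alone~\cite{ye}. All these works use a linear output equation. A bilinear one is treated in~\cite{sattar24}.

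The guarantees we know for nonlinear sensors require side information of one of three kinds. In the first, the nonlinearity is known and the moments of the outputs are converted into those of a linear model~\cite{buesing}. In the second, the dynamics are known and only the sensor is estimated~\cite{an}. In the third, the nonlinearity can be inverted. This is the setting of blind Wiener identification~\cite{vanbeylen} and of control from rich observations~\cite{mhammedi}. It is also the setting of the identifiability theory for slow features and joint-embedding models~\cite{sprekeler,klindt}, where the state is decoded from the current observation. None of these applies to an unknown one-bit sensor attached to an unknown system.

Two difficulties arise in~\eqref{eq:system}. The Hankel matrix of the output covariances generally has infinite rank, so its rank no longer singles out the state. Moreover, the sensor ranges over all measurable maps, so we cannot estimate it first. We show that the problem can nevertheless be solved at a polynomial rate, and we find the exponent. Our contributions are the following:
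\begin{itemize}
\item We give a subspace algorithm that recovers $A$ with error $O(N^{-(1-\chi/p)/2})$. It needs no model, smoothness or invertibility of the sensor, and no model of the noise. To our knowledge, this is the first finite sample guarantee in this setting, even for Gaussian noise.
\item We construct nearly unbiased labels for the hidden state out of future outputs. State estimation thereby becomes supervised regression. We obtain finite sample bounds for the best linear filter and for the Bayes-optimal nonlinear filter over a past window.
\item We prove matching lower bounds, up to a constant for a class of scalar systems and up to a factor $\log^2N$ for classes with two time scales. They hold for a known sensor. Hence the rate $1/\sqrt N$ is unattainable in these classes, although the outputs are bounded and mix geometrically.
\end{itemize}

Several ingredients have precedents. That nonlinear observables contain products of eigenvalues is a basic fact of Koopman theory~\cite{mezic}, and extracting such exponents from a Hankel matrix is Prony's method; see also~\cite{arbabi}. Our expansion of the sensor is related to expansions of functionals of moving averages~\cite{hohsing}, and the role of the moments to bounds on the essential spectral radius~\cite{wu}. Nonlinear functions of slow sources are projected out in~\cite{sprekeler}, and future outputs serve as regression targets in~\cite{hefny}. The proofs are given in the Appendix.

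\section{Problem formulation}\label{sec:formulation}
In~\eqref{eq:system}, let $x_t\in\R^n$ and $y_t\in[-1,1]^m$. The sequences $w_t$ and $v_t$ are i.i.d.\ and mutually independent, $H$ is measurable, and the trajectory is stationary. Unbounded or non-numerical measurements can be passed through any bounded map, which then becomes part of $H$. We write $M^*$ for the transpose, $\norm{\cdot}$ for the Euclidean or spectral norm, and $\sigma_n$ for the $n$-th largest singular value. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. For a vector $\alpha$ of nonnegative integers, put $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. A single number $\kappa\ge1$, which is not used by the algorithm, bounds all condition numbers.

\begin{assumption}\label{ass:dynamics}
The order $n$ and two numbers $0<r\le\rho<1$ are known, with $\snorm{A^t}\le\kappa\rho^t$ and $\snorm{A^{-t}}\le\kappa r^{-t}$ for all $t\ge0$. The eigenvalues are non-resonant:
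\begin{equation}\label{eq:nonres}
|\lambda_i-\lambda^\alpha|\ge1/\kappa\quad\text{for all } i\text{ and all }|\alpha|\ge2.
\end{equation}
\fin
\end{assumption}
Almost every stable matrix satisfies these conditions for some $r,\rho,\kappa$. Complex eigenvalues, repeated eigenvalues and Jordan blocks are allowed. The spread of the time scales is measured by
\[
\chi\triangleq\frac{\log r}{\log\rho}\ge1.
\]

\begin{assumption}\label{ass:noise}
The noise has zero mean, and $\E\norm{w_t}^p\le\kappa$ for a known real number $p>\chi$. It has a density $\nu$ such that $\int|\nu(w+u)-\nu(w)|\,dw\le\kappa\norm{u}$ for all $u\in\R^n$. \fin
\end{assumption}
The last condition says that $\nu$ has bounded variation. Examples are nondegenerate Gaussian, Laplace and Student noise, and uniform noise on a box.

Let $h(x)\triangleq\E H(x,v_t)$ be the mean response of the sensor and let $\mu\triangleq\E y_t$. Define
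\begin{equation}\label{eq:CG}
C\triangleq\frac{\partial}{\partial u}\E h(x_t+u)\Big|_{u=0}\in\R^{m\times n},\qquad G\triangleq\E[x_ty_t^*]\in\R^{n\times m}.
\end{equation}
The derivative exists even for discontinuous $h$; see Appendix~\ref{app:expansion}. The associated observability and controllability matrices are
\[
\Obs\triangleq\begin{bmatrix}C^*&A^*C^*&\cdots&(A^*)^{n-1}C^*\end{bmatrix}^*,\qquad
\G_j\triangleq\begin{bmatrix}G&AG&\cdots&A^{j-1}G\end{bmatrix}.
\]

\begin{assumption}\label{ass:minimal}
We have $\sigma_n(\Obs)\ge1/\kappa$ and $\sigma_n(\G_n)\ge1/\kappa$. \fin
\end{assumption}
This is the counterpart of minimality for linear sensors. It does not require many outputs. Suppose that $m=1$ and that $A$ has distinct eigenvalues. The linear maps $h\mapsto C$ and $h\mapsto G$ are onto, as one sees by testing $h(x)=\sin(u^*x)$ for small $u$. By the eigenvector test, the two rank conditions fail only if one of $2n$ nonzero continuous linear functionals of $h$ vanishes. They therefore hold for an open and dense set of one-bit sensors, in the supremum norm on $h$.

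The exponent of our bounds is
\begin{equation}\label{eq:a}
a\triangleq\frac12\Big(1-\frac{\chi}{p}\Big).
\end{equation}
We take $\kappa$ to be at least $1/r$, $1/(1-\rho)$ and $1/a$. The set of systems that satisfy Assumptions~\ref{ass:dynamics}--\ref{ass:minimal} is denoted by $\mathcal M(n,m,p,r,\rho,\kappa)$.

A change of coordinates $x\mapsto Sx$ can be absorbed in the sensor and the noise. The task is thus the following.
\begin{problem}[Identification with an unknown sensor]
From one output trajectory of a system in $\mathcal M(n,m,p,r,\rho,\kappa)$, estimate $SAS^{-1}$ and the optimal estimators of $Sx_t$ from past outputs, for one common well-conditioned matrix $S$. Determine how fast the errors can decrease with the length of the trajectory. \fin
\end{problem}

\section{Subspace Identification Algorithm}\label{sec:algorithm}
The output covariances contain the modes $\lambda_i$ of the system. They also contain the \emph{harmonics} $\lambda^\alpha$, $|\alpha|\ge2$, which are created by the sensor. The algorithm locates the exponents roughly, filters out their products, and applies a realization step to what is left. Its parameters are
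\begin{equation}\label{eq:parameters}
J\triangleq\lceil p\rceil-1,\qquad D\triangleq\binom{n+J}{J}-1,\qquad \beta\triangleq\frac{a}{D+2},\qquad k\triangleq\Big\lceil\frac{\log N}{2p\log(1/\rho)}\Big\rceil.
\end{equation}
Here $D$ counts the indices with $1\le|\alpha|\le J$, and $k$ is a delay. Define
\[
\bar y\triangleq\frac1N\sum_{t=1}^Ny_t,\qquad \hat\Lambda_j\triangleq\frac1N\sum_{t=1}^N(y_{t+j}-\bar y)y_t^*.
\]
Only a bounded number of lags, starting from $k$, will be used. The algorithm therefore needs $N+O(\log N)$ samples and $O(N)$ arithmetic operations, apart from root finding and singular value decompositions (SVD) of bounded size.

\subsection{Locating the Exponents}
We identify a polynomial with its vector of coefficients. For $0\le d\le D$, let $W_d$ be the block Hankel matrix with entries $\operatorname{vec}\hat\Lambda_{k+i+j}$, $0\le i<D$, $0\le j\le d$. Let $\hat d$ be the smallest $d$ such that
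\begin{equation}\label{eq:prony}
\min_{\norm q=1}\norm{W_dq}\le\tau_d\triangleq N^{-1/2+\beta(D+1-d)}.
\end{equation}
Let $\hat q$ be a real minimizer for $d=\hat d$, and let $\hat z$ be the vector of its complex roots. The thresholds decrease with the degree, so a root is admitted only if it reduces the residual substantially. This will exclude spurious roots. If any step of the algorithm is undefined, its output may be arbitrary.

\subsection{Removing the Harmonics}
We need not decide which entries of $\hat z$ are modes and which are harmonics, since a product of two or more of either kind is a harmonic. Define the real polynomials
\begin{equation}\label{eq:filter}
f(z)\triangleq\prod_{2\le|\alpha|\le J}(z-\hat z^\alpha),\qquad F(z)=\sum_lF_lz^l\triangleq f(z)^{D\lceil D/(2\beta)\rceil},
\end{equation}
where an empty product equals one. The high power compensates for the low accuracy of $\hat z$. The filtered future outputs are
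\[
y^F_t\triangleq\sum_lF_l\,(y_{t+k+l}-\bar y),\qquad
Y^+_t\triangleq\begin{bmatrix}(y^F_t)^*&\cdots&(y^F_{t+n-1})^*\end{bmatrix}^*.
\]

\subsection{Realization and State Labels}
Let $\hat{\mathcal H}$ be the block Hankel matrix with entries $\sum_lF_l\hat\Lambda_{k+l+i+j}$, $0\le i<n$, $0\le j\le n$. Let $\hat U_1\hat\Sigma_1\hat V_1^*$ be its SVD truncated to rank $n$. Denote by $\hat\G^{-}$ and $\hat\G^{+}$ the first and the last $mn$ columns of $\hat V_1^*$. The algorithm returns
\begin{equation}\label{eq:output}
\hat A\triangleq\hat\G^{+}(\hat\G^{-})^\dagger,\qquad \tilde x_t\triangleq LY^+_t,\quad\text{where } L\triangleq\hat\Sigma_1^{-1}\hat U_1^*.
\end{equation}
We call $\tilde x_t$ a \emph{state label}. A causal state estimator is obtained by regressing the labels on past outputs.

\section{Finite Sample Analysis}\label{sec:analysis}
For a confidence level $\delta\in(0,1)$, let
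\[
\epsilon_N\triangleq N^{-a}\log^{3/2}(e/\delta).
\]

\begin{theorem}[System Matrix]\label{thm:A}
There are constants $\Cst_0,\Cst_1$, depending only on $n,m,p,\kappa$, with the following property. Let Assumptions~\ref{ass:dynamics}--\ref{ass:minimal} hold and let $N^\beta\ge\Cst_0\log^{3/2}(e/\delta)$. Then, with probability at least $1-\delta$, the matrix $S\triangleq L\Obs A^kF(A)$ is invertible, $\norm S,\snorm{S^{-1}}\le\Cst_1$, and
\begin{equation}\label{eq:main}
\snorm{\hat A-SAS^{-1}}\le\Cst_1\epsilon_N.
\end{equation}
\fin
\end{theorem}

For state estimation, fix a window length $\ell$ and a measurable feature vector $\psi_t=\psi(y_{t-\ell+1},\dots,y_t)$ of any finite dimension, with $\norm{\psi_t}\le1$. We assume that the $\ell-1$ outputs before time $1$ are also recorded. The optimal gain for these features is
\[
K\triangleq\E[x_t\psi_t^*]\,\E[\psi_t\psi_t^*]^{-1},
\]
provided that the least eigenvalue $\sigma_\psi$ of $\E[\psi_t\psi_t^*]$ is positive. When the features are a constant and the past outputs themselves, suitably scaled, $K\psi_t$ is the best affine estimator of the state. It plays the role of the truncated Kalman filter of~\cite{tsiamis}.

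\begin{theorem}[State Estimation]\label{thm:state}
Under the conditions of Theorem~\ref{thm:A}, its conclusions and the following statements hold together, with the same $S$, with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item If the label rule, with $L,F,\bar y$ held fixed, is applied to an independent trajectory, then
\[
\norm{\E[\tilde x_t\,|\,x_t]-Sx_t}\le\Cst_1\epsilon_N(1+\norm{x_t})^p.
\]
\item On the training trajectory,
\[
\Big\|\frac1N\sum_{t=1}^N\tilde x_t\psi_t^*-S\,\E[x_t\psi_t^*]\Big\|_F\le\Cst_1\ell\epsilon_N .
\]
If $\sigma_\psi\ge\Cst_1\ell\epsilon_N$, the least squares gain $\hat K$ from $\psi_t$ to $\tilde x_t$ satisfies $\snorm{\hat K-SK}\le\Cst_1\ell\epsilon_N/\sigma_\psi^2$.
\item Suppose that $y_t$ takes $M$ values, and let $Y^-_t=(y_{t-\ell+1},\dots,y_t)$. Let $\hat x(u)$ be the average of the labels at the times $1\le t\le N$ with $Y_t^-=u$, or zero if there are none. Then, on an independent trajectory,
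\[
\E\norm{\hat x(Y^-_t)-S\,\E[x_t\,|\,Y^-_t]}\le\Cst_1\ell M^{\ell/2}\epsilon_N.
\]
\end{enumerate}
\fin
\end{theorem}

\begin{remark}[Interpretation]
Part (i) says that a linear function of future outputs is a nearly unbiased measurement of the state, although no single output need determine any coordinate of it. In part (iii), take $\ell=\lfloor a\log_MN\rfloor$. The bound tends to zero, and $\E[x_t|Y_t^-]\to\E[x_t|y_t,y_{t-1},\dots]$ in $L^1$ by martingale convergence. Thus the Bayes-optimal filter is learned consistently, without estimating either the sensor or the noise distribution. \fin
\end{remark}

\begin{remark}[Statistical rates]
For \textbf{light-tailed noise}, that is, noise with all moments, we may take $p$ as large as we like. For every $\varepsilon>0$ we then obtain the rate $O(N^{-1/2+\varepsilon})$, however crude the bounds $r,\rho$ are. This includes the Gaussian noise of~\cite{tsiamis}. For \textbf{heavy-tailed noise}, the exponent falls short of $1/2$ by $\chi/(2p)$. Section~\ref{sec:lower} shows that this loss is inherent in the problem. In neither case does the exponent depend on $n$, on $m$, or on the regularity of the sensor. \fin
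\end{remark}

The proof has three steps, which we outline next.

\subsection{Expansion of the Sensor}
Let $T\varphi(x)\triangleq\E\varphi(Ax+w_t)$ be the transition operator. Let $\Pol$ be the space of polynomials $P$ of degree at most $J$ with $\E P(x_t)=0$ and $\E\nabla P(x_t)=0$, normed by their coefficients. From now on, $c$ denotes a constant that depends only on $n,m,p,\kappa$ and may change from line to line.

\begin{theorem}[Sensor Expansion]\label{thm:expansion}
Let Assumptions~\ref{ass:dynamics} and~\ref{ass:noise} hold. The space $\Pol$ is invariant under $T$. The restriction $T_\Pol$ has norm at most $c$ and characteristic polynomial
\[
q_2(z)\triangleq\prod_{2\le|\alpha|\le J}(z-\lambda^\alpha).
\]
For all $j>J$,
\begin{equation}\label{eq:expansion}
\E[y_{t+j}\,|\,x_t=x]=\mu+\underbrace{CA^jx}_{\text{modes}}+\underbrace{P_j(x)}_{\text{harmonics}}+R_j(x),
\end{equation}
where $P_j\in\Pol^m$, $P_{j+1}=TP_j$, $\norm{P_j}\le c$, and $\norm{R_j(x)}\le c\rho^{pj}(1+\norm x)^p$. \fin
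\end{theorem}
The sensor needs no smoothness because each step of the noise adds one derivative. The moments of the noise determine how far the expansion can be carried.

\subsection{Quality of the Filter}
The sample covariances have error of order $\eta\triangleq N^{-1/2}\log^{3/2}(e/\delta)$; see Lemma~\ref{lem:conc}. The delay in~\eqref{eq:parameters} satisfies
\begin{equation}\label{eq:delay}
\rho^{pk}\le N^{-1/2},\qquad r^{-k}\le cN^{1/2-a}.
\end{equation}
From lag $k$ on, the remainder in~\eqref{eq:expansion} is therefore no larger than the sampling error. Only $D$ exponents are left, and the filter separates them.

\begin{lemma}[Harmonic Filter]\label{lem:filter}
Under the conditions of Theorem~\ref{thm:A}, with probability at least $1-\delta$ the polynomial $F$ is well defined, its degree and coefficients are bounded by $c$, and
\[
\snorm{F(A)^{-1}}\le c,\qquad \norm{F(T_\Pol)}\le cN^{-1/2}.
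\]
\fin
\end{lemma}

\subsection{Realization Error}
After filtering,
\begin{equation}\label{eq:hankel}
\snorm{\hat{\mathcal H}-\Obs A^kF(A)\G_{n+1}}\le c\eta.
\end{equation}
The second matrix has rank $n$, as it would for a linear sensor. The delay has a cost, since we can only guarantee that its $n$-th singular value is of order $r^k$. The realization error is thus of order $\eta r^{-k}\le c\epsilon_N$.

\section{Lower Bounds}\label{sec:lower}
The delay might seem to be a weakness of the algorithm, which also ignores all moments beyond the second. The next theorem shows that, in general, no method achieves a better exponent.

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Fix an integer $b\ge200$ and one of the following settings:
\begin{enumerate}[(i)]
\item $n=m=1$, $p\ge2$, $r=1/b$, $\rho=1/b+1/\log N$, and $\theta_N=N^{-(1-1/p)/2}$;
\item $n=m=2$, $\rho=1/b$, $r=\rho^\chi$ for a non-integer $\chi>1$, $p\ge2\chi$, and $\theta_N=N^{-a}/\log^2N$.
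\end{enumerate}
There exist $\kappa,c_\star>0$ such that, for all large $N$, the class $\mathcal M(n,m,p,r,\rho,\kappa)$ contains two systems with the same sensor and the following property. Every estimator $\hat A$ based on $N$ consecutive outputs satisfies, for one of the two systems,
\[
\Prob\Big(\inf_S\snorm{\hat A-SAS^{-1}}\ge c_\star\theta_N\Big)\ge\frac13.
\]
\fin
\end{theorem}
In setting (i) we have $\chi=1+O(1/\log N)$, so Theorem~\ref{thm:A} gives error $O(\theta_N)$ at any fixed confidence. The minimax rate is then exactly $N^{-(p-1)/(2p)}$. For noise with only a bounded variance, it is $N^{-1/4}$. Setting (ii) shows that the dependence on $\chi$ is also correct. In both constructions $G$ is square and well conditioned, and $\E[x_ty_{t-1}^*]=AG$. Hence the exponent in Theorem~\ref{thm:state}(ii) is optimal too.

\begin{remark}[Heavy tails color the noise]
In setting (i), the sensor returns a random sign whose mean is the sawtooth function $1-(x\bmod 2)$. Let $A=1/b$. A noise impulse of size $2b^{j-1}$ is invisible for $j$ steps, because it remains an even integer while it decays. It then appears as if it were a fresh impulse. One large noise sample can thus create two correlated impulses $j$ steps apart. If this happens with probability of order $\theta b^{-j}$, the correlations imitate a change of $A$ by $\theta$. The moment bound permits the imitation up to the lag where $\theta b^{(p-1)j}\approx1$. Beyond that lag, the discrepancy $\theta b^{-j}$ is undetectable if it is below $N^{-1/2}$. These two relations give the rate. \fin
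\end{remark}

The proof has to match the whole distribution of the outputs. It exploits the fact that, with uniform noise, the sawtooth sensor produces exactly a two-state hidden Markov model. A similar construction shows that condition~\eqref{eq:nonres} cannot be removed.

\begin{proposition}[Resonance]\label{prop:resonance}
Let $w_t$ be uniform on $[-\frac12,\frac12]^3$. There are one-bit sensors for
\[
A=\diag\big(\tfrac14,\tfrac15,\tfrac1{20}\big)\quad\text{and}\quad A'=\diag\big(\tfrac14,\tfrac15,\tfrac1{80}\big)
\]
such that both systems satisfy all our assumptions except~\eqref{eq:nonres}, and their output processes have the same distribution. \fin
\end{proposition}

\section{Discussion and Future Work}\label{sec:discussion}
Linear dynamics alone are enough for subspace identification to work. A nonlinear sensor adds harmonics at predictable locations, and a filter can remove them. In the classes of Theorem~\ref{thm:lower}, the rate is limited by the unknown tails of the noise, and knowing the sensor does not improve the exponent.

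Our results are sharp only in their dependence on $N$. The constants $\Cst_0,\Cst_1$ and the required sample size grow very rapidly with $n$ and $p$, and we make no claim that the algorithm is practical as stated. The lower bounds cover $p\ge2\chi$ and particular values of $\rho$. We do not know whether the exponent is optimal for $\chi<p<2\chi$, or what can be learned when $p\le\chi$. For Gaussian noise, it remains open whether exactly $1/\sqrt N$ is attainable.

Finally, the analysis of linear sensors in~\cite{tsiamis} allows marginally stable systems, which we exclude. Some restriction on the sensor is needed in that case. A random walk in three dimensions, for instance, is seen only finitely many times by a sensor of bounded range. Finding the right restriction is an interesting open problem.

\appendix
\counterwithin{lemma}{section}
\counterwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}
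Let $X$ have the stationary distribution. Write $T^i\varphi(x)=\E\varphi(A^ix+X_i)$, where $X_i=\sum_{l<i}A^lw_l$. By Minkowski's inequality, $\E\norm X^p\le c$ and $\E\norm{X_i}^p\le c$. Recall that $J<p\le J+1$.

\textbf{Step 1: Smoothing.}
If $\varphi$ is bounded, then $T\varphi(x)=\int\varphi(u)\nu(u-Ax)\,du$ is Lipschitz with constant $\kappa\norm A\norm\varphi_\infty$. If $\varphi$ is also Lipschitz, then $\nabla T\varphi=(T\nabla\varphi)A$. Each application of $T$ therefore adds one bounded weak derivative. It follows that the derivatives of $\bar h\triangleq T^{J+1}h$ up to order $J$ are bounded by $c$ and are $c$-Lipschitz. In particular, $\nabla^J\bar h$ is H\"older continuous with exponent $p-J$ and constant $c$.

By stationarity, $\E h(X+A^{J+1}u)=\E\bar h(X+u)$. Since $A$ is invertible, the derivative in~\eqref{eq:CG} exists, and
\begin{equation}\label{eq:firsttwo}
\E\bar h(X)=\mu,\qquad\E\nabla\bar h(X)=CA^{J+1}.
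\end{equation}

\textbf{Step 2: Polynomials.}
Let $\varphi$ be $\bar h$ or a polynomial of degree at most $J$. For $0\le l\le J$, differentiation under the expectation and stationarity give
\begin{equation}\label{eq:commute}
\nabla^lT^i\varphi=(T^i\nabla^l\varphi)(A^i)^{\otimes l},\qquad \E\nabla^lT^i\varphi(X)=\big(\E\nabla^l\varphi(X)\big)(A^i)^{\otimes l}.
\end{equation}
Hence $\Pol$ is invariant. The moment bounds give $\snorm{T_\Pol^i}\le c$ for all $i$.

For a polynomial $P$, the polynomial $TP$ equals $P(Ax)$ plus terms of lower degree. Putting $A$ in triangular form shows that the eigenvalues of $T$ on polynomials of degree at most $J$ are $\lambda^\alpha$, $0\le|\alpha|\le J$. This space is the direct sum of $\Pol$ and the affine functions. The latter are invariant and account for $|\alpha|\le1$. Thus $T_\Pol$ has characteristic polynomial $q_2$.

The map from the coefficients of $P$ to $(\E\partial^\alpha P(X))_{|\alpha|\le J}$ is triangular, with diagonal entries $\alpha!$ and all entries bounded by $c$. So there is a unique $\R^m$-valued polynomial $\bar P$ of degree at most $J$ such that
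\[
\E\nabla^l(\bar h-\bar P)(X)=0,\qquad 0\le l\le J,
\]
and $\snorm{\bar P}\le c$. By~\eqref{eq:firsttwo} and $\E X=0$, we have $\bar P=\mu+CA^{J+1}x+P$ with $P\in\Pol^m$. For $j=J+1+i$, set $P_j=T^iP$ and $R_j=T^i(\bar h-\bar P)$. This gives~\eqref{eq:expansion}.

\textbf{Step 3: Remainder.}
By~\eqref{eq:commute}, $\E\nabla^lR_j(X)=0$ for $l\le J$. Consequently,
\begin{equation}\label{eq:center}
\snorm{\nabla^lR_j(x)}\le\E\snorm{\nabla^lR_j(x)-\nabla^lR_j(X)}.
\end{equation}
We show by downward induction on $l$ that
\[
\snorm{\nabla^lR_j(x)}\le c\rho^{pj}(1+\norm x)^{p-l}.
\]
Since $\nabla^J\bar P$ is constant,~\eqref{eq:commute} shows that $\nabla^JR_j$ is H\"older continuous with exponent $p-J$ and constant $c\snorm{A^i}^{J}\snorm{A^i}^{p-J}\le c\rho^{pj}$. Together with~\eqref{eq:center}, this proves the case $l=J$. If the claim holds for $l+1$, the mean value inequality bounds the right side of~\eqref{eq:center} by $c\rho^{pj}\E(1+\norm x+\norm X)^{p-l}$. This proves it for $l$. The case $l=0$ is the required bound. \hfill$\qed$

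\section{Concentration of Sample Moments}\label{app:conc}
The next lemma uses the martingale and coupling method; compare~\cite{chazottes}. We need the inequality of~\cite{rio}: if $\Delta_t$ are martingale differences and $q\ge2$, then
\begin{equation}\label{eq:rio}
\Big\|\sum_t\Delta_t\Big\|_{L^q}^2\le(q-1)\sum_t\norm{\Delta_t}_{L^q}^2.
\end{equation}

\begin{lemma}[Sample moments]\label{lem:conc}
Let $\psi_t$ be a feature vector with window $\ell$ and $\norm{\psi_t}\le1$. Let $V_t$ be either $\psi_t$, or $(y_{t+j}-\mu)\psi_t^*$ for some $1\le j\le N$. With probability at least $1-\delta$,
\[
\Psi\triangleq\Big\|\frac1N\sum_{t=1}^NV_t-\E V_0\Big\|_F\le c\ell\eta.
\]
\fin
\end{lemma}
\begin{proof}
We may assume $\ell\le N$. Conditioning on $x_t=x$ or on $x_t=x'$ shifts the distribution of $x_{t+i}$ by $A^i(x-x')$. By Assumption~\ref{ass:noise}, for $i\ge1$ the two conditional distributions of $(y_{t+i},y_{t+i+1},\dots)$ are within total variation distance
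\begin{equation}\label{eq:forget}
\min\{1,c\rho^i\norm{x-x'}\}.
\end{equation}
In particular, two bounded vector functions of the outputs that are separated by $i$ steps have covariance $O(\rho^i)$, where the covariance is taken with the inner product.

\emph{Mean.} Let $V_t=(y_{t+j}-\mu)\psi_t^*$, so that $\norm{\E V_0}_F\le c\rho^j$. For $1\le i\le j$, the centered factor $y_{i+j}-\mu$ in $\langle V_0,V_i\rangle$ comes at least $i$ steps after all other factors. So the covariance of $V_0$ and $V_i$ is at most $c\rho^i$ in absolute value. For $i\ge j+\ell$, it is at most $c\rho^{i-j-\ell}$. The remaining $\ell$ covariances are bounded by $c$. Hence $\E\Psi^2\le c\ell/N$. The last two bounds, with $j=0$, give the same result for $V_t=\psi_t$.

\emph{Fluctuation.} The variable $\Psi$ depends on at most $3N$ consecutive outputs, and changing one of them changes $\Psi$ by at most $c\ell/N$. Let $\Delta_t$ be the increments of its Doob martingale when the pairs $(x_t,y_t)$ in this range are revealed in order.

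Fix the outputs up to time $t$ and replace the later ones by zero, one at a time in increasing order. This writes $\Psi$ as a constant plus a sum of terms. The $i$-th term is bounded by $c\ell/N$ and depends only on $y_{t+i},y_{t+i+1},\dots$. Let $(x'_t,y'_t)$ be a conditionally independent copy of $(x_t,y_t)$ given the previously revealed pairs, and let $\E'$ average over it. By~\eqref{eq:forget},
\[
|\Delta_t|\le\frac{c\ell}N\,\E'\Big[1+\sum_{i\ge1}\min\{1,c\rho^i\norm{x_t-x_t'}\}\Big]\le\frac{c\ell}N\,\E'\log(e+\norm{x_t-x_t'}).
\]
The logarithm has a bounded exponential moment, so $\norm{\Delta_t}_{L^q}\le cq\ell/N$. By~\eqref{eq:rio}, $\norm{\Psi-\E\Psi}_{L^q}\le cq^{3/2}\ell/\sqrt N$. Markov's inequality with $q=2\log(e/\delta)$ completes the proof.
\end{proof}

All lags used by the algorithm lie in a deterministic range $k\le j\le k+c$. If $\Cst_0$ is large, this range is contained in $(J,N]$. For $j>J$, define
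\[
\Gamma_j\triangleq CA^jG+\E[P_j(x_0)y_0^*].
\]
By the Markov property and Theorem~\ref{thm:expansion}, $\E[(y_j-\mu)y_0^*]$ is within $c\rho^{pj}$ of $\Gamma_j$. Apply Lemma~\ref{lem:conc} with $\psi_t=y_t/\sqrt m$, and use~\eqref{eq:delay} and a union bound. We find that the event
\begin{equation}\label{eq:event}
\mathcal E\triangleq\big\{\norm{\bar y-\mu}\le c\eta,\ \ \snorm{\hat\Lambda_j-\Gamma_j}_F\le c\eta\text{ for all lags in this range}\big\}
\end{equation}
has probability at least $1-\delta/2$.

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
We work on $\mathcal E$. Let $\Delta\triangleq N^{-\beta/D}$. By increasing $\Cst_0$, we can make $\Delta$, $\eta/\tau_D$ and $\epsilon_N$ smaller than any given constant.

\textbf{Step 1: Setup.}
Let $q_\star(z)\triangleq\det(zI-A)q_2(z)=\prod_{1\le|\alpha|\le J}(z-\lambda^\alpha)$. It is real and monic of degree $D$, and its coefficients are bounded by $2^D$. Let $Z$ be the left shift on sequences of complex $m\times m$ matrices, and let $\mathcal V$ be the kernel of $q_\star(Z)$. We give $\mathcal V$ the Euclidean norm of the first $D$ terms. Then $\norm Z\le c$ on $\mathcal V$.

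By the Cayley--Hamilton theorem, the sequence $\gamma\triangleq(\Gamma_{k+j})_{j\ge0}$ belongs to $\mathcal V$. For every complex polynomial $u$ of degree at most $d\le D$,
\begin{equation}\label{eq:residual}
\big|\norm{W_du}-\norm{u(Z)\gamma}\big|\le c\eta\norm u\le\tfrac12\tau_D\norm u.
\end{equation}
The choice $u=q_\star$ shows that~\eqref{eq:prony} holds for $d=D$. So $\hat d$ exists, and $\norm{\hat q(Z)\gamma}\le2\tau_{\hat d}$.

\textbf{Step 2: No root is spurious.}
Let $z_0$ be a root of $\hat q$ and write $\hat q(z)=(z-z_0)u(z)$. Then $\norm u\ge1/(1+|z_0|)$. The minimum in~\eqref{eq:prony} is the same over real and complex vectors. Hence the minimality of $\hat d$ and~\eqref{eq:residual} show that $\gamma'\triangleq u(Z)\gamma$ satisfies
\[
\norm{\gamma'}\ge\frac{\tau_{\hat d-1}}{2(1+|z_0|)},\qquad\norm{(Z-z_0)\gamma'}\le2\tau_{\hat d}.
\]
Write $q_\star(z)-q_\star(z_0)=\tilde q(z)(z-z_0)$, where $\norm{\tilde q}\le c(1+|z_0|)^{D-1}$. Since $q_\star(Z)\gamma'=0$, we have $-q_\star(z_0)\gamma'=\tilde q(Z)(Z-z_0)\gamma'$. Therefore
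\[
|q_\star(z_0)|\le c(1+|z_0|)^D\,\tau_{\hat d}/\tau_{\hat d-1}=c(1+|z_0|)^DN^{-\beta}.
\]
One of the $D$ factors of $q_\star(z_0)$ is thus at most $c(1+|z_0|)\Delta$ in modulus. For small $\Delta$ this forces $|z_0|\le2$. So every root of $\hat q$ is within $c\Delta$ of some $\lambda^\alpha$ with $|\alpha|\ge1$.

\textbf{Step 3: No mode is missed.}
The operator $q_2(Z)$ removes the harmonics from $\gamma$. The $j$-th term of $q_2(Z)\hat q(Z)\gamma$ is therefore $CA^{j+k}q_2(A)\hat q(A)G$. As $\norm Z\le c$, the first $2n-1$ terms have norm at most $c\tau_0$. In other words,
\[
\snorm{\Obs\,A^kq_2(A)\hat q(A)\,\G_n}\le c\tau_0.
\]
By Assumption~\ref{ass:minimal}, the middle matrix has norm at most $c\tau_0$, and the same bound holds for its eigenvalues. We have $|\lambda_i|\ge r$ and $|q_2(\lambda_i)|\ge\kappa^{-D}$. Since $\tau_0=N^{-1/2+a-\beta}$,~\eqref{eq:delay} gives
\[
|\hat q(\lambda_i)|\le c\tau_0r^{-k}\le cN^{-\beta}.
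\]
In particular, $\hat q$ is not constant. Its roots have modulus at most $2$ and $\norm{\hat q}=1$, so its leading coefficient has modulus at least $3^{-D}$. It follows that every $\lambda_i$ is within $c\Delta$ of a root of $\hat q$.

\textbf{Step 4: The filter.}
The degrees and coefficients of $f$ and $F$ are bounded by $c$. By Step 2, every root of $f$ is within $c\Delta$ of some $\lambda^\alpha$ with $|\alpha|\ge2$. By~\eqref{eq:nonres}, it is at distance at least $1/(2\kappa)$ from every $\lambda_i$. Thus $|\det F(A)|\ge1/c$ and $\norm{F(A)}\le c$, which give $\snorm{F(A)^{-1}}\le c$.

By Step 3, every $\lambda^\alpha$ with $2\le|\alpha|\le J$ is within $c\Delta$ of a root of $f$. So $f(T_\Pol)$ has norm at most $c$ and eigenvalues of modulus at most $c\Delta$, and it acts on a space of dimension less than $D$. The Cayley--Hamilton theorem gives $\snorm{f(T_\Pol)^D}\le c\Delta$. Hence
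\[
\norm{F(T_\Pol)}\le(c\Delta)^{\lceil D/(2\beta)\rceil}\le cN^{-1/2}.
\]
If $J=1$, then $\Pol=\{0\}$ and this bound is trivial. \hfill$\qed$

\section{Proofs of Theorems~\ref{thm:A} and~\ref{thm:state}}\label{app:main}
\textbf{Step 1: Change of coordinates.}
We continue to work on $\mathcal E$. For $j\ge k$, Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:killed}
\Big\|\sum_lF_lP_{j+l}\Big\|=\norm{F(T_\Pol)P_j}\le cN^{-1/2}.
\end{equation}
Together with~\eqref{eq:event}, this proves~\eqref{eq:hankel}. By Assumptions~\ref{ass:dynamics} and~\ref{ass:minimal} and Lemma~\ref{lem:filter},
\[
\sigma_n\big(\Obs A^kF(A)\G_{n+1}\big)\ge r^k/c.
\]
Since $\eta r^{-k}\le c\epsilon_N$ is small, Weyl's inequality gives $\sigma_n(\hat{\mathcal H})\ge r^k/c$. So $\norm L\le cr^{-k}$. We have $L\hat{\mathcal H}=\hat V_1^*$, and multiplying~\eqref{eq:hankel} by $L$ yields
\begin{equation}\label{eq:row}
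\snorm{\hat V_1^*-S\G_{n+1}}\le c\epsilon_N\le1/2.
\end{equation}
The singular values of $S\G_{n+1}$ thus lie in $[1/2,3/2]$, while those of $\G_{n+1}$ lie in $[1/\kappa,c]$. Hence $\norm S,\snorm{S^{-1}}\le c$.

\textbf{Step 2: Bound for $A$.}
By~\eqref{eq:row}, $\hat\G^-$ is within $c\epsilon_N$ of $S\G_n$, and $\hat\G^+$ is within $c\epsilon_N$ of $SA\G_n$. In particular, $\hat\G^-$ has full row rank and $\snorm{(\hat\G^-)^\dagger}\le c$. The identity
\[
\hat A-SAS^{-1}=\big(\hat\G^+-SAS^{-1}\hat\G^-\big)(\hat\G^-)^\dagger
\]
proves~\eqref{eq:main} and Theorem~\ref{thm:A}.

\textbf{Step 3: Labels.}
Hold $L,F,\bar y$ fixed, and let $\Phi(x)\triangleq\E[Y_t^+|x_t=x]$ on an independent trajectory. By~\eqref{eq:expansion},~\eqref{eq:delay},~\eqref{eq:event} and~\eqref{eq:killed},
\[
\snorm{\Phi(x)-\Obs A^kF(A)x}\le c\eta(1+\norm x)^p.
\]
Multiplication by $L$ proves part (i) of Theorem~\ref{thm:state}.

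\textbf{Step 4: Regression.}
Apply Lemma~\ref{lem:conc} to $(y_{t+j}-\mu)\psi_t^*$ for all lags in the range of~\eqref{eq:event}, and also to $\psi_t$ and $\operatorname{vec}(\psi_t\psi_t^*)$. With probability at least $1-\delta/4$, all these averages are within $c\ell\eta$ of their means. This event does not involve $L$ or $F$. On its intersection with $\mathcal E$, the Markov property gives
\[
\Big\|\frac1N\sum_tY_t^+\psi_t^*-\E[\Phi(x_t)\psi_t^*]\Big\|_F\le c\ell\eta,
\]
where $\Phi$ is held fixed in the expectation. Let $\hat\Xi\triangleq N^{-1}\sum_t\tilde x_t\psi_t^*$ and $\Xi\triangleq\E[x_t\psi_t^*]$. Multiplying by $L$ and using Step 3, we get $\snorm{\hat\Xi-S\Xi}_F\le c\ell\epsilon_N$.

Let $\hat\Omega$ and $\Omega$ be the sample and the true second moment matrices of $\psi_t$. The hypothesis on $\sigma_\psi$ gives $\hat\Omega\succeq\sigma_\psi I/2$. Also $\norm K\le c/\sigma_\psi$ and $\sigma_\psi\le1$. Part (ii) follows from
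\[
\hat K-SK=\big(\hat\Xi-S\Xi-SK(\hat\Omega-\Omega)\big)\hat\Omega^{-1}.
\]

\textbf{Step 5: Bayes filter.}
Apply Step 4, with another failure probability $\delta/4$, to the vector of the $M^\ell$ indicators of the events $\{Y^-_t=u\}$. Let $p_u$ and $\hat p_u$ be the probability and the empirical frequency of $u$. The columns of $\hat\Xi$ and $\Xi$ are $\hat\Xi_u=\hat p_u\hat x(u)$ and $\Xi_u=p_u\E[x_t|Y_t^-=u]$. All labels, and hence all $\hat x(u)$, have norm at most $cr^{-k}$. By the Cauchy--Schwarz inequality,
\[
\sum_u\norm{p_u\hat x(u)-S\Xi_u}\le cr^{-k}\sum_u|p_u-\hat p_u|+\sum_u\snorm{\hat\Xi_u-S\Xi_u}\le c\ell M^{\ell/2}\epsilon_N.
\]
This is part (iii). \hfill$\qed$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In this section, constants depend only on $b$, $p$ and, in setting (ii), on $\chi$. We use the two-point method~\cite{tsybakov}. We construct two systems whose matrices have traces differing by $\theta\ge\theta_N/c$, and whose $N$ outputs are within total variation distance $1/3$. Any test between them errs with probability at least $1/3$ under one of the two. Since $|\Tr\hat A-\Tr A|\le n\snorm{\hat A-SAS^{-1}}$ for every $S$, the theorem follows.

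Let $U_t$ be i.i.d.\ uniform on $[-\frac12,\frac12]$. Let $h_0(x)\triangleq1-(x\bmod2)$, which equals $\sign(x)-x$ for $0<|x|\le1$. For $|s|\le1/2$ and $x=s+U_t$, we have $\E\sign(x)=2s$, $\E|x|=s^2+1/4$ and $\E x^2=s^2+1/12$. Hence
\begin{equation}\label{eq:saw}
\E x=s,\qquad\E h_0(x)=s,\qquad\E[xh_0(x)]=1/6.
\end{equation}
All three expressions are affine in $s$. In the terminology of~\cite{jaeger}, this yields an observable operator model of dimension two.

\begin{lemma}[Binary equivalent]\label{lem:binary}
Let $0<\lambda\le1/4$ and let $e_t$ be deterministic with $|e_t|\le1/8$. The following two sequences of signs $y_t$, $t\ge1$, have the same distribution.
\begin{enumerate}[(a)]
\item $\bar x_0=0$, $\bar x_t=\lambda\bar x_{t-1}+e_t+U_t$, and $y_t$ has conditional mean $h_0(\bar x_t)$.
\item $B_0$ is a uniform sign, $B_t$ is a sign with conditional mean $\lambda B_{t-1}+\sqrt6e_t$, and $y_t$ has conditional mean $B_t/\sqrt6$.
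\end{enumerate}
In both models the outputs are conditionally independent given the states. \fin
\end{lemma}
\begin{proof}
In (b), put $\bar x_t=B_t/\sqrt6$. In both models, let $s_t=\lambda\bar x_{t-1}+e_t$. In (a), induction gives $|s_t|\le3/8$ and $|\bar x_t|\le7/8$. Given the past, the means of $\bar x_t$, $y_t$ and $y_t\bar x_t$ are $s_t$, $s_t$ and $1/6$. This follows from~\eqref{eq:saw} in (a) and from the definition in (b).

Let $\Pi$ be a product of outputs before time $t$. The pairs $(\E\Pi,\E\Pi\bar x_t)$ and $(\E\Pi y_t,\E\Pi y_t\bar x_t)$ are then the same linear functions of $(\E\Pi,\E\Pi\bar x_{t-1})$ in both models. Both recursions start from $(1,0)$. So all products of outputs have the same mean, and these means determine the distribution.
\end{proof}

We call the chain $B_t$ with $e_t=0$ the \emph{$\lambda$-chain}. We next introduce the rare impulses. Let
\[
k\triangleq\Big\lceil\frac{\log N}{2p\log b}\Big\rceil.
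\]
Let $\zeta_{u,j}\in\{0,\pm1\}$, for $u\in\mathbb Z$ and $1\le j\le k$, be independent, with $\Prob(\zeta_{u,j}=1)=\Prob(\zeta_{u,j}=-1)=\pi_j/2$. Assume that $\bar\pi\triangleq\sum_j\pi_j\le1/2$. A nonzero $\zeta_{u,j}$ places a \emph{mark}, equal to $\zeta_{u,j}$, at each of the times $u$ and $u+j$.

\begin{lemma}[Sparse marks]\label{lem:marks}
Let $\Prob_0$ be a distribution of observations $o_0,o_1,\dots$. Suppose that $o_0$ is independent of $\zeta$. Suppose also that, given $\zeta$ and $o_{<t}$, the observation $o_t$, $t\ge1$, has density $1+\omega_t$ relative to $\Prob_0(\cdot|o_{<t})$. Here $|\omega_t|\le1/2$, and $\omega_t$ depends only on $o_{\le t}$ and the marks at time $t$. Assume that $\omega_t=0$ if there is no mark, and $\omega_t=\pm\xi_t(o_{\le t})$ if there is exactly one mark, equal to $\pm1$. Then, given only $o_{<t}$, the relative density of $o_t$ is
\begin{equation}\label{eq:predictive}
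1+\xi_t\sum_{j=1}^{k_t}\pi_j\xi_{t-j}+O(\bar\pi^2),\qquad k_t\triangleq\min\{k,t-1\},
\end{equation}
with an absolute constant in the error term. \fin
\end{lemma}
\begin{proof}
The density is one plus the mean of $\omega_t$ under the posterior of $\zeta$. This posterior is proportional to the prior times $\prod_{1\le u<t}(1+\omega_u)$. Changing one $\zeta_{u,j}$ affects at most two factors, so it changes the product by a factor of at most $9$. Given all the other coordinates, $\zeta_{u,j}$ is therefore nonzero with posterior probability at most $18\pi_j$.

Let $n_t$ be the number of marks at $t$. It follows that the posterior mean of $n_t(n_t-1)$ is at most $(36\bar\pi)^2$. Moreover, $\omega_t$ differs from $\xi_t$ times the sum of the marks at $t$ by at most $n_t(n_t-1)$. It remains to compute the posterior mean of this sum.

The variables $\zeta_{t,j}$, and $\zeta_{t-j,j}$ with $j\ge t$, do not enter the likelihood and have mean zero. Let $u=t-j\ge1$, and condition on all coordinates except $\zeta_{u,j}$. If there is no other mark at $u$, the likelihood is proportional to $1+\zeta_{u,j}\xi_u$, and the conditional mean of $\zeta_{u,j}$ is exactly $\pi_j\xi_u$. The other case has posterior probability at most $36\bar\pi$, and then the conditional mean is $O(\pi_j)$. Summing over $j$ proves~\eqref{eq:predictive}.
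\end{proof}

\subsection*{Setting (i)}
\textbf{Step 1: The two systems.}
Let $\lambda=1/b$ and $\theta=c_0b^{-(p-1)k}$, where $c_0\in(0,1)$ will be chosen small. Then $\theta\ge c_0\theta_N/c$. Since $p\ge2$,
\begin{equation}\label{eq:small}
N\theta^2\lambda^{2k}\le c_0^2,\qquad N\theta^4\le c_0^4.
\end{equation}
Both systems output a sign with mean $h_0(x_t)$. The second system has $A=\lambda+\theta$ and $w_t=U_t$. The first has $A=\lambda$ and
\[
w_t=U_t+2\lambda\sum_{j=1}^k\zeta_{t,j}(1+b^j),\qquad\pi_j=\frac{1-\lambda^2}{24\lambda^2}\,\theta\lambda^{j-1}.
\]
Note that $\bar\pi\le c\theta$.

\textbf{Step 2: Membership in the class.}
Assumption~\ref{ass:dynamics} is clear. The noises are centered, and the summand $U_t$ ensures the density condition. The sum in $w_t$ is at most $4\max_j|\zeta_{t,j}|b^j$ in absolute value. Hence
\[
\E|w_t|^p\le c+c\sum_{j\le k}\pi_jb^{pj}\le c+c\theta b^{(p-1)k}\le c.
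\]
For the second system,~\eqref{eq:saw} gives $C=1$ and $G=1/6$. For the first, split $x_t$ into the independent parts $x^\circ$ and $x^\bullet$ generated by $U$ and by $\zeta$. We have $\E|x^\bullet|\le c\sum_j\pi_jb^j\le c\theta k\to0$. The function $u\mapsto\E h_0(x^\circ+u)$ has a bounded derivative and equals $u$ near zero. The function $u\mapsto\E[x^\circ h_0(x^\circ+u)]$ is bounded and is continuous at zero. So $C\to1$ and $G\to1/6$, and Assumption~\ref{ass:minimal} holds for large $N$.

\textbf{Step 3: Reduction to a binary chain.}
Let $d_t$ be the sum of the marks at $t$. The term $2\lambda b^j\zeta_{u,j}$ in $w_u$ contributes an even integer to $x_t$ for $u\le t<u+j$. It contributes $2\lambda\zeta_{u,j}$ to $x_{u+j}$. Therefore $x_t\equiv\bar x_t\pmod2$, where $\bar x_t$ is the stationary solution of
\[
\bar x_t=\lambda\bar x_{t-1}+2\lambda d_t+U_t.
\]
By stationarity, we may take the observed times to be $N+1,\dots,2N$. We make two modifications.

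First, we reset $\bar x_0$ to zero. This shifts $\bar x_{N+1}$ by $\lambda^{N+1}\bar x_0$. Since $U_{N+1}$ is uniform, the distribution of the observations changes by $O(\lambda^N)$ in total variation. We reset the second system in the same way, also at a cost of $o(1)$.

Second, we clip $d_t$ to $[-6,6]$. This has no effect unless some time in $[1,2N]$ has at least four marks. That event has probability at most $2N(2\bar\pi)^4\le cc_0^4$.

Now apply Lemma~\ref{lem:binary}, conditionally on $\zeta$. In both systems the outputs are obtained from a sequence $B_t$ through the same channel. In the second system, $B_t$ is the $(\lambda+\theta)$-chain. In the first, it has $e_t=2\lambda d_t$. It suffices to compare these two sequences.

\textbf{Step 4: Comparison.}
Let $\Prob_0$ be the law of the $\lambda$-chain, and let $o_t=B_t$. Given $\zeta$, the relative density of $B_t$ in the first system is
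\begin{equation}\label{eq:xi}
\frac{1+B_t(\lambda B_{t-1}+2\sqrt6\lambda d_t)}{1+\lambda B_tB_{t-1}}=1+d_t\xi^B_t,\qquad\xi^B_t\triangleq\frac{2\sqrt6\lambda}{1-\lambda^2}(B_t-\lambda B_{t-1}).
\end{equation}
Since $b\ge200$, we have $|d_t\xi_t^B|\le1/5$, and Lemma~\ref{lem:marks} applies. The sum in~\eqref{eq:predictive} telescopes:
\[
\sum_{j=1}^{k_t}\pi_j\xi^B_{t-j}=\frac{\theta}{2\sqrt6\lambda}\big(B_{t-1}-\lambda^{k_t}B_{t-k_t-1}\big).
\]
For the $(\lambda+\theta)$-chain, the relative density is exactly $1+\xi^B_t\,\theta B_{t-1}/(2\sqrt6\lambda)$. So for every history the two conditional distributions of $B_t$ differ by $O(\theta\lambda^{k_t}+\theta^2)$, and both are bounded away from zero and one. By the chain rule and~\eqref{eq:small}, the Kullback--Leibler divergence up to time $2N$ is at most
\[
c\sum_{t=1}^{2N}\big(\theta^2\lambda^{2k_t}+\theta^4\big)\le c\big(\theta^2+N\theta^2\lambda^{2k}+N\theta^4\big)\le cc_0^2.
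\]
By Pinsker's inequality and Step 3, the observations are within total variation distance $cc_0+o(1)$. This is less than $1/3$ for small $c_0$ and large $N$.

\subsection*{Setting (ii)}
Here the slow mode stores the marks. The sensor reads them and uses them to color the measurement noise of the fast mode.

\textbf{Step 1: The two systems.}
Let $\theta=\theta_N$, $\Theta=2\sqrt{\log N}$, and
\[
\gamma_j\triangleq(r+\theta)^j-r^j,\qquad\pi_j\triangleq25\Theta^2\gamma_j.
\]
We have $\gamma_j\le\theta j(r+\theta)^{j-1}$, $(r+\theta)^k\le cr^k\le cN^{a-1/2}$ and $b^{pk}\le c\sqrt N$. Also $rb<1<rb^p$, and $a\ge1/4$ because $p\ge2\chi$. These facts give
\begin{equation}\label{eq:sizes}
\sum_{j\le k}\pi_jb^{pj}\le c,\qquad\sum_{j\le k}\pi_jb^j=o(1),\qquad\bar\pi=o(N^{-1/4}),\qquad\sum_{j>k}\gamma_j=o(N^{-1/2}).
\end{equation}

The common sensor has two outputs, generated with independent randomness. The first is a sign with mean $h_0(x^{(1)})$. For the second, round $x^{(1)}/2$ to the nearest integer $d$. Set $\iota(d)=1$ if $d\equiv\pm2\pmod b$, $\iota(d)=-1$ if $d\equiv\pm1\pmod b$, and $\iota(d)=0$ otherwise. Let $\phi(v)$ be $v/(5\Theta)$ clipped to $[-1/5,1/5]$. Draw $v$ with density $1+\iota(d)\phi(v)$ relative to $\mathcal N(0,1)$, and output $\sign(x^{(2)}+v)$.

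The first system has $A=\diag(\rho,r)$ and the second has $A=\diag(\rho,r+\theta)$. In both, the two coordinates are independent, and $x^{(2)}_t$ is Gaussian with unit stationary variance. In the second system, $w^{(1)}_t=U_t$. In the first,
\[
w^{(1)}_t=U_t+2\sum_{j=1}^k\frac{3|\zeta_{t,j}|+\zeta_{t,j}}2\,\big(\varepsilon_{t,j}+\varepsilon'_{t,j}b^j\big),
\]
where $\varepsilon,\varepsilon'$ are independent uniform signs. Thus each mark has a \emph{digit}, of magnitude $2$ if the mark is $+1$ and magnitude $1$ if it is $-1$. Each digit has its own independent sign: $\varepsilon_{t,j}$ at time $t$ and $\varepsilon'_{t,j}$ at time $t+j$.

\textbf{Step 2: Membership in the class.}
Since $\chi$ is not an integer,~\eqref{eq:nonres} holds with a fixed $\kappa$ for large $N$. Assumption~\ref{ass:noise} follows from the first bound in~\eqref{eq:sizes}, as before. For $|x^{(1)}|<1$ we have $\iota=0$, so on this set the sensor does not depend on $N$. In the second system, $C=\diag(1,c_1)$ and $G=\diag(1/6,c_1)$, where $c_1=\E[x\sign(x+v)]>0$ for independent standard Gaussians $x,v$. By the second bound in~\eqref{eq:sizes} and the splitting used in setting (i), the matrices $C,G$ of the first system converge to the same values.

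\textbf{Step 3: Reduction.}
Let $d_t$ be the sum of the digits of the marks at time $t$. Then
\[
x^{(1)}_t\equiv\bar x_t+2d_t\pmod{2b},\qquad\bar x_t=\rho\bar x_{t-1}+2\rho d_{t-1}+U_t.
\]
As before, observe the times $N+1,\dots,2N$, reset $\bar x_1$ to zero in both systems, and clip $d_t$ to $[-6,6]$. By~\eqref{eq:sizes}, this costs $o(1)$ in total variation. Now $|\bar x_t|<1$, so the sensor uses $\iota(d_t)$.

Conditionally on the digits, Lemma~\ref{lem:binary} replaces $\bar x_t$ by a binary chain $B_t$. Put $o_0=B_1$ and $o_t=(B_{t+1},v_t)$. Under $\Prob_0$, let $B$ be the $\rho$-chain and let $v$ be an independent i.i.d.\ standard Gaussian sequence. The sign of a digit enters only the conditional density at its own time, so we may average over it there. Given the marks, the relative density of $o_t$ is
\[
1+\omega_t=\E_{\text{signs}}\big[(1+d_t\xi^B_{t+1})(1+\iota(d_t)\phi(v_t))\big],
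\]
with $\xi^B$ as in~\eqref{eq:xi} for $\lambda=\rho$. We have $|\omega_t|\le1/2$. For a single mark $\pm1$, the symmetry of the sign gives $\omega_t=\pm\phi(v_t)$. So Lemma~\ref{lem:marks} applies with $\xi_t=\phi(v_t)$. As long as $|v_1|,\dots,|v_t|\le\Theta$, the density~\eqref{eq:predictive} equals
\begin{equation}\label{eq:lin}
1+m_tv_t+O(\bar\pi^2),\qquad m_t\triangleq\sum_{j\le k_t}\gamma_jv_{t-j}.
\end{equation}

\textbf{Step 4: Comparison.}
Let $\Prob_1$ be the law under which $B$ is the $\rho$-chain and, independently, $v_t\sim\mathcal N(m_t,1)$ given its past. Its conditional density relative to $\Prob_0$ is $\exp(m_tv_t-m_t^2/2)$. In the range above we have $|m_t|\Theta\le\bar\pi$, so this density is also of the form~\eqref{eq:lin}.

Stop both sequences at the first time that $|v_t|>\Theta$, and replace that observation and all later ones by a fixed symbol. At each step, the conditional probability of stopping is $O(N^{-2})$ under both laws. For every history, the squared Hellinger distance between the two conditional distributions is thus $O(\bar\pi^4+N^{-2})=o(1/N)$. The Hellinger affinity over $2N$ steps is at least $(1-o(1/N))^{2N}\to1$. Stopping occurs with probability $O(1/N)$. Hence the law of $(B,v)$ in the first system is within $o(1)$ of $\Prob_1$ in total variation.

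Under $\Prob_1$, the vector $v$ has covariance $\Sigma_1=(I-Q)^{-1}(I-Q^*)^{-1}$. Here $Q$ is the strictly lower triangular Toeplitz matrix with entries $\gamma_1,\dots,\gamma_k$, and $\norm Q\le c\theta$. Let $\Sigma_2=I+[\gamma_{|s-t|}]_{s,t}$. By~\eqref{eq:sizes},
\[
\norm{\Sigma_1-\Sigma_2}\le c\theta^2+2\sum_{j>k}\gamma_j=o(N^{-1/2}).
\]
Both matrices are within $o(1)$ of the identity. The Kullback--Leibler divergence between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is therefore at most $cN\norm{\Sigma_1-\Sigma_2}^2=o(1)$.

Up to $o(1)$ in total variation, we may thus assume that in the first system $B$ is the $\rho$-chain and $v\sim\mathcal N(0,\Sigma_2)$ is independent of it. Then $x^{(2)}_t+v_t$ is a centered Gaussian sequence whose covariance at lag $j$ is
\[
r^j+\gamma_j+\mathbf 1\{j=0\}=(r+\theta)^j+\mathbf 1\{j=0\}.
\]
This is exactly its covariance in the second system. The observations of the two systems are therefore within $o(1)$ in total variation. \hfill$\qed$

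\section{Proof of Proposition~\ref{prop:resonance}}
Define the bounded functions
\[
g_{00}(x)=2\cdot\mathbf 1\{|x|\le\tfrac14\},\qquad g_{01}(x)=96x\,\mathbf 1\{|x|\le\tfrac14\},\qquad g_{10}=h_0-g_{01}/6.
\]
Let $|s|\le1/4$ and $x=s+U_t$. The range of $x$ contains $[-1/4,1/4]$. Together with~\eqref{eq:saw}, this gives, for each of the three functions,
\begin{equation}\label{eq:units}
\E[g_{ij}(x)x^l]=s^i\,\mathbf 1\{j=l\},\qquad l\in\{0,1\}.
\end{equation}
For $A$, consider the monomials $(x^{(1)},x^{(2)},x^{(3)},x^{(1)}x^{(3)})$. For $A'$, consider $(x^{(1)},x^{(2)},x^{(1)}x^{(2)},x^{(3)})$. In each case, let $\mathcal B\subset\{0,1\}^3$ be the set of the four exponents, and let $\xi_t\in\R^4$ be the vector of the four monomials at time $t$. The sensor outputs a sign with mean
\[
h(x)=\gamma\sum_{\alpha\in\mathcal B}\Big(\prod_{i=1}^3g_{\alpha_i0}(x^{(i)})+\prod_{i=1}^3g_{0\alpha_i}(x^{(i)})\Big).
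\]
The constant $\gamma>0$ is the same for both systems and is small enough that $|h|\le1$.

The coordinates of the state are bounded by $2/3$, so those of its conditional mean are bounded by $1/6$. Let $\Lambda=\diag(\frac14,\frac15,\frac1{20},\frac1{80})$, and let $\mathbf 1$ be the all-ones vector. By~\eqref{eq:units} and the independence of the noise coordinates, both systems satisfy
\[
\E[\xi_t\,|\,\text{past}]=\Lambda\xi_{t-1},\qquad\E[y_t\,|\,\text{past}]=\gamma\mathbf 1^*\Lambda\xi_{t-1},\qquad\E[y_t\xi_t\,|\,\text{past}]=\gamma\mathbf 1,
\]
as well as $\E\xi_t=0$. As in the proof of Lemma~\ref{lem:binary}, these relations determine the mean of every product of outputs. The two output processes therefore have the same distribution.

Finally,~\eqref{eq:units} gives $\E h(x_t+u)=\gamma\sum_{\alpha\in\mathcal B}u^\alpha$ for small $u$. Hence $C=G^*=\gamma\begin{bmatrix}1&1&1\end{bmatrix}$ in both systems. Each system matrix is diagonal with distinct entries, so Assumption~\ref{ass:minimal} holds. The remaining conditions are immediate. \hfill$\qed$

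\end{document}
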